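\documentclass[11pt,oneside]{article}
\usepackage[top=1in, bottom=1.2in, left=1.1in, right=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\rem}[1]{\vspace{0.2cm}\noindent\textbf{Remark #1}: }
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1:}}

\begin{document}

\title{\textbf{Heteroskedasticity and the Optimal Rate of Convergence\\ for Quantile Panel Data Models with Fixed $T$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

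\begin{abstract}
The quantile panel data model of Canay (2011) is mostly applied to short panels, but his two-step estimator and its bias-corrected versions need $T\to\infty$. We determine how well the coefficients can be estimated when $T$ is fixed and the regressors are continuous. The answer depends on the ratio $\rho$ of the largest to the smallest conditional density along a regression quantile. Let $m$ be the smallest odd integer above $(\rho+1)/(\rho-1)$, and exclude the boundary values $\rho=2,3/2,4/3,\ldots$. If $T\geq m$, the minimax rate is $N^{-1/(2m)}$ up to logarithmic factors. This polynomial rate is attained for arbitrary fixed effects, over a class of finitely smooth error distributions that includes the normal. If $T<m$, no estimator converges faster than a power of $\log N$. The lower bounds hold even if the individual effects are known to be standard normal. In particular, no fixed $T$ allows a rate better than $N^{-1/6}$, up to logarithms. We also give confidence bands that are valid in finite samples and shrink at the optimal polynomial rate.
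\end{abstract}

\newpage

\section{Introduction}

Since \cite{koenker}, the theory of quantile regressions with individual effects has mainly been developed for panels in which both the number of individuals $N$ and the number of periods $T$ are large. \cite{kato} and \cite{ggv} proved asymptotic normality for $T$ larger than $N$; \cite{gk} obtained the bias of a smoothed estimator; \cite{ahw} and \cite{cw} obtained the bias of the unsmoothed estimator and justified jackknife inference for $N=o(T^3)$. For fixed $T$, \cite{rosen} and \cite{kt} studied partial identification, while \cite{ab} and \cite{ghpp} estimated correlated random effects and random coefficients models.

A large part of the empirical literature uses the model of \cite{canay}, where the individual effect shifts all conditional quantiles by the same amount. Its two-step estimator is biased because the effects have to be estimated (\citealt{bg}). \cite{ch} found a design in which its nominal $95\%$ confidence intervals cover less than $3\%$ of the time. They proposed a smoothed two-step estimator and showed how to remove its bias of order $1/T$ when $N/T$ converges to a constant. This is a large improvement, but it is still a large-$T$ approximation: in the same design, with $(N,T)=(1000,10)$, the analytically corrected intervals cover $72\%$ of the time. Nearly all of the applications surveyed by \cite{bg} have more individuals than periods.

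The model itself does not require a large $T$. \cite{canay} showed by a deconvolution argument, in the manner of \cite{kotlarski}, that it is identified from two periods, and \cite{ponomareva} proposed a fixed-$T$ estimator that recovers distributions from their moments. However, deconvolution divides by characteristic functions. For finitely smooth targets and normal noise it converges at a logarithmic rate (\citealt{carroll}; \citealt{fan}), and the rates of the estimators designed for repeated measurements depend in the same way on the decay of characteristic functions (\citealt{hm}; \citealt{lv}; \citealt{evdokimov}; \citealt{ck}). In the related cross-sectional model with an additive error in the dependent variable, \cite{hausman} obtain polynomial rates when that error is ordinary smooth. One might therefore expect that only logarithmic rates are possible in a short panel once normal errors are allowed. To our knowledge, the optimal rate has not been determined.

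The goal of this paper is to determine it. We find that the expectation above is wrong when there is enough heteroskedasticity, which is the situation in which quantile regressions are of most interest. Suppose that along every regression quantile the conditional density varies by a factor of at least $\rho>1$ as the regressors move over their support. Define
\begin{equation}\label{eq:m}
m(\rho)=\text{the smallest odd integer strictly greater than }\frac{\rho+1}{\rho-1}.
\end{equation}
Unless $(\rho+1)/(\rho-1)$ is itself an odd integer, we show that
\begin{equation}\label{eq:main}
\text{the minimax rate is }
\begin{cases}
N^{-1/(2m(\rho))}\text{ up to powers of }\log N, & \text{if }T\geq m(\rho),\\[2pt]
\text{no faster than }(\log N)^{-5/2}, & \text{if }T<m(\rho).
\end{cases}
\end{equation}
Thus the model has a critical panel length. It is at least three, so it always exceeds the length needed for identification, and periods beyond it do not improve the exponent. The upper bound leaves the individual effects unrestricted and allows the characteristic function of the errors to decay arbitrarily fast. It uses four derivatives of the error density, and assuming any larger number would not change the exponent.

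Some of the tools come from earlier work. Our criterion is a distance between characteristic functions, as in \cite{neumann}. Recovering Fourier phases step by step from triple products is the frequency marching method of multi-reference alignment (see \citealt{bendory}). In that finite-dimensional problem, \cite{bnr} showed that gaps in the spectrum force the use of moments of high odd order, and the odd integer in \eqref{eq:m} has a similar origin. What is new is the role of the regressors. We show that the linearity of the conditional quantiles carries information from one frequency to the others, and that $\rho$ determines how far it is carried.

Section 2 presents the model and explains the mechanism in a special case. Section 3 defines the estimator and states the upper and lower bounds. Section 4 applies them to some familiar designs, and Section 5 concludes. All proofs are in the Appendix.

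\section{Canay (2011)'s Model with Fixed $T$}
\subsection{The Model}
We observe $(Y_{it},X_{it})$ for $i\leq N$ and $t\leq T$, where
\begin{equation}\label{eq:model}
Y_{it}=\beta(U_{it})'W_{it}+\alpha_i,\qquad W_{it}=[1,X_{it}']',\qquad X_{it}\in\cX\subset\R^d .
\end{equation}
The ranks $U_{it}$ are uniform on $(0,1)$, and $u\mapsto\beta(u)'w$ is increasing for each $w=[1,x']'$ with $x\in\cX$. If the ranks are independent of the regressors and the effects, then $\beta(\tau)'W_{it}+\alpha_i$ is the conditional $\tau$-quantile of $Y_{it}$. Throughout the paper $T\geq2$ is fixed, and $Y_i$, $X_i$, $U_i$ stack the $T$ periods of individual $i$. Primes denote transposes, dots denote derivatives, and $\im=\sqrt{-1}$.

Write $\beta=[a,b']'$, where $a$ is the intercept and $b$ is the vector of slopes. We center the regressors so that $0$ is an interior point of $\cX$. Then $a$ is increasing, and the slopes can be written as a function of the intercept, $b(u)=g(a(u))$. With $Z_{it}=a(U_{it})$, the model becomes
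\[
Y_{it}=\alpha_i+Z_{it}+X_{it}'g(Z_{it}).
\]
Both $g$ and the distribution of $Z_{it}$ are unknown. As in \cite{ch}, we normalize $\Ex[Z_{it}]=0$. Let $F_x$ and $\phi_x$ be the distribution function and the characteristic function of $\beta(U_{it})'w$, and define
\begin{equation}\label{eq:rho}
\sigma(x,z)=1+x'\dot g(z),\qquad \rho_\beta(z)=\frac{\max_{x\in\cX}\sigma(x,z)}{\min_{x\in\cX}\sigma(x,z)} .
\end{equation}
If $Z_{it}$ has density $p$, the density of $F_x$ at its $\tau$-quantile is $p(a(\tau))/\sigma(x,a(\tau))$. Hence $\rho_\beta(a(\tau))$ is the ratio of the largest to the smallest conditional density along the $\tau$th regression quantile. It equals one if and only if $\dot g(a(\tau))=0$.

\subsection{The Role of Heteroskedasticity}
To see where \eqref{eq:main} comes from, consider the location-scale model $Y_{it}=\alpha_i+\sigma(X_{it})Z_{it}$. A contrast $\sum_ts_tY_{it}$ is free of $\alpha_i$ if $\sum_ts_t=0$. When $\sigma\equiv1$, the difference $Y_{i1}-Y_{i2}$ has characteristic function $|\phi_0|^2$. So the modulus of $\phi_0$ is easy to estimate, and the difficulty lies in its phase.

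Now suppose that $\sigma(X_{it})=(k+1)\varsigma$ in the first $k+1$ periods and $\sigma(X_{it})=k\varsigma$ in the next $k$ periods. Then
\begin{equation}\label{eq:contrast}
\frac1{k+1}\sum_{t=1}^{k+1}Y_{it}-\frac1k\sum_{t=k+2}^{2k+1}Y_{it}
=\varsigma\Big(\sum_{t=1}^{k+1}Z_{it}-\sum_{t=k+2}^{2k+1}Z_{it}\Big).
\end{equation}
The term in parentheses has characteristic function $\phi_0|\phi_0|^{2k}$. The inverse of the map $z\mapsto z|z|^{2k}$ is H\"older continuous of order $1/(2k+1)$ on the whole complex plane. Thus an error of size $N^{-1/2}$ becomes an error of size $N^{-1/(2(2k+1))}$, however small $\phi_0$ is. The contrast \eqref{eq:contrast} takes $2k+1$ periods, and it is available at interior values of the regressors when $\rho>(k+1)/k$. The smallest such $2k+1$ is $m(\rho)$.

In the general model the distributions $F_x$ are not rescaled copies of each other, and there is no identity like \eqref{eq:contrast}. The main work of the paper is to show that its conclusion survives.

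\section{Optimal Estimation with Fixed $T$}
\subsection{The Estimator}
For $s\in\R^T$ with $\sum_ts_t=0$ and $\xi\in\R^{dT}$, define
\[
\Lambda_\beta(s,\xi)=\Ex\Big[e^{\im\xi'X_i}\prod_{t=1}^T\phi_{X_{it}}(s_t)\Big].
\]
Under Assumption 1 below, this equals $\Ex[\exp(\im s'Y_i+\im\xi'X_i)]$ at the true $\beta$, whatever the individual effects are. Let $\mathcal G_N$ be the finite set of such $(s,\xi)$ whose coordinates are integer multiples of $1/N$ and which satisfy $\|s\|_\infty\leq N$ and $\|\xi\|_\infty\leq N^2$. For a candidate $\tilde\beta$, with characteristic functions $\tilde\phi_x$, put
\[
\mathbb S_N(\tilde\beta)=\max_{(s,\xi)\in\mathcal G_N}\bigg|\frac1N\sum_{i=1}^Ne^{\im\xi'X_i}\Big(e^{\im s'Y_i}-\prod_{t=1}^T\tilde\phi_{X_{it}}(s_t)\Big)\bigg| .
\]
Let $\cB(\rho)$ be the parameter space defined in Assumption 2. The estimator $\hat\beta$ is any element of $\cB(\rho)$ that minimizes $\mathbb S_N$ up to an error of $1/N$.\footnote{$\mathbb S_N$ is continuous in the $L^1(0,1)$ norm, so a measurable choice can be made from a countable dense subset of $\cB(\rho)$.} The confidence set is
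\[
\mathcal C_N=\{\tilde\beta\in\cB(\rho):\mathbb S_N(\tilde\beta)\leq c_N\},\qquad c_N=2\sqrt{\frac{\log(4N|\mathcal G_N|)}{N}}\asymp\sqrt{\frac{\log N}{N}} .
\]
The range of each coefficient over $\mathcal C_N$ gives a simultaneous confidence band.

\rem{1}The estimator has no bandwidth, and it estimates neither the individual effects nor the distribution of the regressors. On the other hand, it depends on the bounds that define $\cB(\rho)$, and it requires a nonconvex minimization over functions. Its purpose is to show what is attainable, and we do not claim that it is as easy to compute as the two-step estimators. \qed

\subsection{Rate of Convergence and Inference}
The first assumption describes the sampling scheme.

\begin{ass}
(i) $(X_i,U_i)$ is i.i.d.\ across $i$. The ranks $U_{i1},\ldots,U_{iT}$ are independent of each other and of $X_i$.\\
(ii) $\cX$ is compact and convex, with $0$ in its interior. $X_i$ has a density $\pi$ that is positive and infinitely differentiable on the interior of $\cX^T$.
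\end{ass}

The regressors are thus continuous and strictly exogenous, but they may be serially dependent and nonstationary. Nothing is assumed about $\alpha_1,\ldots,\alpha_N$. Next, fix $M\geq2$, a range of quantiles $\cT=[\tau_0,1-\tau_0]$ with $0<\tau_0<1/2$, and a continuous function $\underline\phi:\R\to(0,\infty)$.

\begin{ass}
$\beta$ belongs to the set $\cB(\rho)$ of functions $[a,(g\circ a)']'$, with $a$ nondecreasing, that have the following properties.\\
(i) $g:\R\to\R^d$ is twice continuously differentiable, and $\|g(0)\|$, $\|\dot g\|$, $\|\ddot g\|$ are at most $M$. Moreover, $\|g(z_1)-g(z_2)\|\geq|z_1-z_2|/M$ and $\sigma(x,z)\geq1/M$ for all $z,z_1,z_2$ and $x\in\cX$.\\
(ii) $\Ex[Z_{it}]=0$, $\Ex[Z_{it}^2]\leq M$, and $a$ is $M$-Lipschitz on $[\tau_0/2,1-\tau_0/2]$.\\
(iii) $|\phi_x(s)|\leq Ms^{-4}$ for all $x\in\cX$ and $s\neq0$.\\
(iv) Either $\Ex[\exp(|Z_{it}|/M)]\leq M$, or $|\phi_0(s)|\geq\underline\phi(s)$ for all $s$.\\
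(v) $\rho_\beta(z)\geq\rho$ for all $z$.
\end{ass}

The bound on $\sigma$ in (i) is a uniform version of the requirement that quantiles do not cross. The lower Lipschitz bound says that different ranks have different slopes. When $d=1$ it follows from (v), for a suitable $M$. Condition (iii) holds if the conditional densities have four derivatives with bounded $L^1$ norms, the same number of derivatives as in Assumption 2 of \cite{ch}. The first alternative in (iv) covers bounded coefficient functions, which they also assume, as well as normal errors, and it allows $\phi_0$ to have zeros. The second covers heavy tails. Condition (iv) is used only on a bounded set of frequencies, so the decay of $\underline\phi$ has no effect on the rate. Condition (v) is the substantive one.

From now on, $C$ and $c$ denote positive constants that depend only on $(M,\rho,\tau_0,\underline\phi,T,\cX,\pi)$, unless stated otherwise. The central result is that the coefficients are a H\"older continuous function of the distribution of the regressors and the within-individual differences.

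\begin{thm}\label{thm:stab}
Let Assumption 1 hold, and let $\rho>1$ and $T\geq m=m(\rho)$. Suppose that $\beta,\tilde\beta\in\cB(\rho)$ and $\eta\in(0,1/2]$ satisfy
\[
|\Lambda_{\tilde\beta}(s,\xi)-\Lambda_\beta(s,\xi)|\leq\eta\quad\text{whenever}\quad \sum_ts_t=0,\quad\|s\|_\infty\leq\eta^{-1},\quad\|\xi\|_\infty\leq\eta^{-3}.
\]
Then
\[
\sup_{\tau\in\cT}\|\tilde\beta(\tau)-\beta(\tau)\|\leq C\eta^{1/m}\log^5(1/\eta).
\]
\end{thm}

The rate of the estimator and the width of the confidence band follow from it.

\begin{thm}\label{thm:upper}
Let Assumptions 1 and 2 hold with $\rho>1$.\\
(i) For all $N$ and $T$, $P[\beta\in\mathcal C_N]\geq1-1/N$.\\
(ii) If $T\geq m=m(\rho)$ and $N\geq3$, then with probability at least $1-2/N$,
\[
\sup_{\tilde\beta\in\mathcal C_N\cup\{\hat\beta\}}\ \sup_{\tau\in\cT}\|\tilde\beta(\tau)-\beta(\tau)\|\leq CN^{-1/(2m)}(\log N)^6 .
\]
\end{thm}

\rem{2}The proof of Theorem \ref{thm:stab} has three parts. First, with $m=2k+1$, every high frequency interval whose endpoints have a ratio slightly above $(k+1)/k$ contains frequencies at which $\phi_x$ and $\tilde\phi_x$ are close (Lemma \ref{lem:phase}). Second, since all the coefficients are driven by one rank, the distance between $F_x$ and $\tilde F_x$ controls the local displacement of $\beta(U_{it})$ in every direction (Lemma \ref{lem:window}). Third, at a fine scale the curves traced by $\beta$ and $\tilde\beta$ are nearly straight lines. The localized difference of the characteristic functions then satisfies an approximate wave equation, which spreads the closeness to all frequencies (Lemma \ref{lem:prop}). No lower bound on the density in the tails is needed. \qed

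\rem{3}The estimator can be computed without knowing $\rho$. Let $\hat\rho$ be the largest number of the form $1+j/N$, $j=0,1,\ldots$, for which $\inf_{\cB(\hat\rho)}\mathbb S_N\leq c_N$ (take $\hat\rho=1$ if there is none), and minimize over $\cB(\hat\rho)$. If $\mathbb S_N(\beta)\leq c_N$, then $\hat\rho\geq\rho-1/N$. Fix $\rho'<\rho$ with $m(\rho')=m(\rho)$. For large $N$, both $\beta$ and the estimate lie in $\cB(\rho')$ and have $\mathbb S_N\leq2c_N$. The proof of Theorem \ref{thm:upper}, applied to $\cB(\rho')$, gives the same rate. \qed

\subsection{Lower Bounds}
Let $\underline m(\rho)$ be the smallest odd integer greater than or equal to $(\rho+1)/(\rho-1)$. It is at least three, and it equals $m(\rho)$ unless $\rho\in\{2,3/2,4/3,\ldots\}$. The lower bounds hold under the following assumption, which is very favorable to the econometrician. They apply to all estimators, including those that use the levels of $Y_{it}$.

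\begin{ass}
The effects $\alpha_i$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the regressors and the ranks.
\end{ass}

\begin{thm}\label{thm:lower}
Let Assumptions 1 and 3 hold. Let $\rho>1$, $\tau\in\cT$ and $\underline m=\underline m(\rho)$, and let $M$ exceed a constant that depends on $(\rho,\tau_0,\cX)$. Put
\[
r_N=\begin{cases}N^{-1/(2\underline m)}(\log N)^{-1/2},&\text{if }T\geq\underline m,\\ (\log N)^{-5/2},&\text{if }T<\underline m.\end{cases}
\]
Then for all large $N$ and every estimator $\hat b$ of the slopes,
\[
\sup_{\beta\in\cB(\rho)}P_\beta\big[\|\hat b-b(\tau)\|\geq c\,r_N\big]\geq1/3 .
\]
\end{thm}

Theorems \ref{thm:upper} and \ref{thm:lower} together give \eqref{eq:main}. Theorem \ref{thm:lower} is proved by perturbing the normal location-scale model. The next result shows that this model is not an isolated worst case. The same obstruction is present near any sufficiently smooth parameter, and at each quantile it is governed by the density ratio at that quantile.

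\begin{thm}\label{thm:local}
Let Assumptions 1 and 3 hold. Let $\beta_0=[a_0,(g\circ a_0)']'$ satisfy Assumption 2 with $\rho>1$, with $M/2$ in place of $M$, and with the first alternative in (iv). Suppose that $g$ has bounded derivatives of every positive order, and that $a_0(U_{it})$ has a positive density with integrable derivatives of every order. Fix $\tau\in\cT$ and $\kappa>0$, let $\underline m=\underline m(\rho_{\beta_0}(a_0(\tau)))$, and put
\[
r_N=\begin{cases}N^{-1/(2\underline m)-\kappa},&\text{if }T\geq\underline m,\\ N^{-\kappa},&\text{if }T<\underline m.\end{cases}
\]
Then there are $\beta_N^+,\beta_N^-\in\cB(\rho)$, converging uniformly to $\beta_0$, such that for all large $N$ and every estimator $\hat b$,
\[
\max_{\beta\in\{\beta_N^+,\beta_N^-\}}P_\beta\big[\|\hat b-b(\tau)\|\geq r_N\big]\geq1/3 .
\]
\end{thm}

\rem{4}Since $\underline m\geq3$, no bias correction of any order can be uniformly $\sqrt N$-consistent with fixed $T$, and two periods never give a polynomial rate. When $T\geq\underline m$, the densities used to prove Theorem \ref{thm:lower} converge to the normal density together with all their derivatives. Hence assuming more derivatives does not improve the exponent. Knowing the distribution of the effects does not improve it either. \qed

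\section{Examples}
Table \ref{tab} lists the first few regimes. A panel with $T=10$ gives a polynomial rate as soon as $\rho>5/4$, and a panel with $T=20$ as soon as $\rho>10/9$.

\begin{table}[ht]
\centering
\caption{Critical Panel Lengths and Optimal Rates, up to Logarithms}\label{tab}
\begin{tabular}{ccc}
\toprule
Density ratio & Periods needed & Rate with enough periods\\
\midrule
$\rho>2$ & 3 & $N^{-1/6}$\\
$3/2<\rho<2$ & 5 & $N^{-1/10}$\\
$4/3<\rho<3/2$ & 7 & $N^{-1/14}$\\
$5/4<\rho<4/3$ & 9 & $N^{-1/18}$\\
\bottomrule
\end{tabular}
\end{table}

The simulations of \cite{canay} and \cite{ch} use $Y_{it}=(\epsilon_{it}-1)+\epsilon_{it}X_{it}+\alpha_i$ with $X_{it}$ uniform on $[0,1]$. After centering the regressor at $1/2$, we have $Z_{it}=1.5(\epsilon_{it}-\Ex\epsilon_{it})$ and $g(z)=\Ex\epsilon_{it}+2z/3$, so $\rho=2$. For suitable $M$ and $\underline\phi$, Assumption 2 holds for their normal, normal mixture and Student's $t$ errors. It fails for the exponential errors, whose density has a jump. In the three smooth designs, Theorem \ref{thm:upper} gives valid bands and the rate $N^{-1/10}$, up to logarithms, for every $T\geq5$. Because $\rho=2$ is a boundary value, our results only place the optimal exponent for $\cB(2)$ between $1/10$ and $1/6$. If the support of $X_{it}$ is $[0,\bar x]$ instead, then $\rho=1+\bar x$. The optimal exponent is exactly $1/10$ for $1/2<\bar x<1$ and $T\geq5$, and exactly $1/6$ for $\bar x>1$ and $T\geq3$.

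\section{Conclusion}
We have found the optimal polynomial rate for the quantile coefficients in \cite{canay}'s model when $T$ is fixed, together with the number of periods needed to attain it. Both are determined by the degree of heteroskedasticity. Short panels are more informative than deconvolution suggests, but the rates remain far from $N^{-1/2}$. Intervals of the usual width therefore have to rely on a large $T$, as in \cite{ch}, or on a more restrictive model.

Several questions remain. We have not settled the boundary values of $\rho$ or the exact power of $\log N$. The upper bound uses Assumption 2(v) at all ranks, whereas Theorem \ref{thm:local} shows its necessity only at the ranks of interest. Finally, it would be useful to have a fast algorithm that attains the optimal rate.

\appendix
\numberwithin{equation}{section}
\newpage
\section{Proofs of the Main Results}

Until the end of the proof of Theorem \ref{thm:stab}, its hypotheses are in force, and objects associated with $\tilde\beta$ carry a tilde. By Chebyshev's inequality the members of $\cB(\rho)$ are uniformly bounded on $\cT$, so we may assume that $\eta$ is smaller than any given constant. Note also that $\Ex\|\beta(U_{it})\|^2\leq C$.

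Write $m=2k+1$, $q=(k+1)/k$ and $\rho_1=(q+\rho)/2$. By \eqref{eq:m}, $q<\rho_1<\rho$. Let $\cX_0=(1-2\varsigma)\cX$ and $\cX_1=(1-\varsigma)\cX$. By Assumptions 2(i) and 2(v) we can fix $\varsigma>0$ and $A\geq2$ such that, for every member of $\cB(\rho)$ and every $z$,
\begin{equation}\label{A:ratio}
\rho_1\leq\frac{\max_{x\in\cX_0}\sigma(x,z)}{\min_{x\in\cX_0}\sigma(x,z)}\leq A .
\end{equation}
The quantity to be bounded is
\[
\Delta=\sup_{x\in\cX_0}\sup_{y\in\R}|\tilde F_x(y)-F_x(y)| .
\]

Fix a smooth probability density $\chi$ that has mean zero, is compactly supported in the interior of $\cX$, and is positive on $\cX_1$. For $s\in\R$ and $\xi\in\R^d$, define $V_s(\xi)=\int\chi(x)e^{\im\xi'x}\phi_x(s)dx$ and
\[
n(s)=\sup_\xi\max\{|V_s(\xi)|,|\tilde V_s(\xi)|\},\qquad\delta(s)=\sup_\xi|\tilde V_s(\xi)-V_s(\xi)| .
\]
Both functions are continuous and even, $\delta\leq2n$, and $n(s)\leq\min\{1,Ms^{-4}\}$. If $\psi$ is smooth and supported in $\cX_1$, the Fourier transform of $\psi/\chi$ has $L^1$ norm at most $C\|\psi\|_{C^{d+1}}$. Hence, for all $\xi$,
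\begin{equation}\label{A:test}
\Big|\int\psi(x)\phi_x(s)dx\Big|\leq C\|\psi\|_{C^{d+1}}n(s),\qquad
\Big|\int\psi(x)e^{\im\xi'x}[\tilde\phi_x(s)-\phi_x(s)]dx\Big|\leq C\|\psi\|_{C^{d+1}}\delta(s).
\end{equation}

\begin{lemma}\label{lem:prod}
There is a constant $C_0\geq1$ such that, for all $j\leq T$, all $s_1,\ldots,s_j$ with sum zero and all $\xi_1,\ldots,\xi_j$,
\[
\Big|\prod_{t=1}^j\tilde V_{s_t}(\xi_t)-\prod_{t=1}^jV_{s_t}(\xi_t)\Big|\leq C_0\eta .
\]
\end{lemma}
\begin{proof}
Since $V_0(0)=\tilde V_0(0)=1$, we may take $j=T$. The function $\prod_t\chi(x_t)/\pi(x)$ is smooth and compactly supported, so it equals $\int H(v)e^{\im v'x}dv$ for a Schwartz function $H$. Thus
\[
\prod_tV_{s_t}(\xi_t)=\int H(v)\Lambda_\beta(s,\xi+v)dv,
\]
and likewise for $\tilde\beta$. This gives the claim when $\|s\|_\infty\leq\eta^{-1}$ and $\|\xi\|_\infty\leq\eta^{-3}/2$. If $\|s\|_\infty>\eta^{-1}$, both products are at most $M\eta^4$ in modulus. In the remaining case, $|s_t|\leq\eta^{-1}$ and $\|\xi_t\|>\eta^{-3}/2$ for some $t$. With $\hat\chi$ the characteristic function of $\chi$, we have $|V_{s_t}(\xi_t)|\leq\Ex|\hat\chi(\xi_t+s_tg(Z_{it}))|$. This is at most $C\eta$, because $\hat\chi$ decays rapidly and $P[\|g(Z_{it})\|>\eta^{-1}]\leq C\eta^2$. The same holds for $\tilde V$.
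\end{proof}

From here on we write $\eta$ for $C_0\eta$, which affects the conclusion of Theorem \ref{thm:stab} only through its constant. We put
\[
\lambda=\eta^{1/m},\qquad\text{so that}\qquad\eta\leq\lambda^3\quad\text{and}\quad\eta^{1/2}\leq\lambda .
\]
The function $s\mapsto V_s(0)$ is the characteristic function of a variable with mean zero and bounded variance, so $|V_s(0)-1|\leq Cs^2$. The same holds for $\tilde V$. Fix $s_0\in(0,1]$ such that this bound is at most $1/10$ for $|s|\leq2s_0$.

\begin{lemma}\label{lem:phase}
(i) For every $\bar s>0$ there is $C(\bar s)$ such that $\delta(s)\leq C(\bar s)\lambda$ for $|s|\leq\bar s$.\\
(ii) For every $S\geq2M$, at least one of the following holds:\\
\indent (a) $\delta\leq2\lambda S^{-3/2}$ on a subinterval of $[S,\rho_1S]$ of length $s_0$;\\
\indent (b) $\delta\leq C\lambda$ on a subset of $[S,\rho_1S]$ of Lebesgue measure at least $cS$.
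\end{lemma}
\begin{proof}
\step{1} Call $s$ \emph{active} if $n(s)^2\geq2\eta$. Since $V_{-s}(-\xi)=\overline{V_s(\xi)}$, Lemma \ref{lem:prod} gives
\begin{equation}\label{A:pair}
\big|\tilde V_s(\xi)\overline{\tilde V_s(\xi^*)}-V_s(\xi)\overline{V_s(\xi^*)}\big|\leq\eta\quad\text{for all }\xi,\xi^* .
\end{equation}
Taking $\xi^*=\xi$, we see that each active $s$ has a point $\xi_s$ at which both $|V_s|$ and $|\tilde V_s|$ are at least $n(s)/2$. We choose $\xi_{-s}=-\xi_s$, and $\xi_s=0$ for $|s|\leq2s_0$. Let $r(s)=\tilde V_s(\xi_s)/V_s(\xi_s)$ and $e(s)=r(s)/|r(s)|$, so that $e(-s)=\overline{e(s)}$. By \eqref{A:pair},
\[
\big||r(s)|-1\big|\leq4\eta/n(s)^2,\qquad\big|\tilde V_s(\xi)\overline{r(s)}-V_s(\xi)\big|\leq2\eta/n(s).
\]
Therefore
\begin{equation}\label{A:delta}
\delta(s)\leq n(s)|e(s)-1|+6\eta/n(s).
\end{equation}
Nonzero complex numbers satisfy $\big|\tilde z/|\tilde z|-z/|z|\big|\leq2|\tilde z-z|/|z|$. So if $s_1,\ldots,s_j$ are active, have sum zero and $j\leq T$, Lemma \ref{lem:prod} gives
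\begin{equation}\label{A:add}
\Big|\prod_{t=1}^je(s_t)-1\Big|\leq\frac{C\eta}{\prod_{t=1}^jn(s_t)} .
\end{equation}

For $|s|\leq2s_0$, write $e(s)=e^{\im\vartheta(s)}$ with $|\vartheta(s)|\leq\min\{1/4,Cs^2\}$. Applying \eqref{A:add} to $(s/2,s/2,-s)$ gives $|\vartheta(s)|\leq2|\vartheta(s/2)|+C\eta$. After $l$ iterations, $|\vartheta(s)|\leq C(2^{-l}+2^l\eta)$. Choosing $2^l\asymp\eta^{-1/2}$ yields $|\vartheta(s)|\leq C\lambda$. Now \eqref{A:add} for $(s,-s^*,s^*-s)$ shows that
\begin{equation}\label{A:link}
|e(s)-e(s^*)|\leq\frac{C\eta}{n(s)n(s^*)}+C\lambda\quad\text{for active }s,s^*\text{ with }|s-s^*|\leq2s_0 .
\end{equation}

\step{2} We prove (i). There is $c(\bar s)>0$ such that every interval of length $s_0$ in $[0,\bar s]$ contains a point with $|\phi_0|\geq c(\bar s)$. This is clear under the second alternative in Assumption 2(iv). If it failed under the first, tightness would produce a distribution with an exponential moment whose characteristic function vanishes on an interval. That is impossible, since such a function is real analytic. Next, $|\phi_x(s)-\phi_0(s)|\leq C|s|\|x\|$. Using \eqref{A:test} with a density $\psi$ concentrated near $0$, we find that $n\geq c_1(\bar s)>0$ at the same points.

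If $2\eta>c_1(\bar s)^2$, then (i) is trivial. If $s$ is not active, then $\delta(s)\leq2n(s)\leq C\lambda$. Otherwise, join $0$ to $s\in[0,\bar s]$ through at most $\bar s/s_0$ of the points just found, in steps of length at most $2s_0$. Since $e(0)=1$, \eqref{A:link} gives $|e(s)-1|\leq C(\bar s)(\lambda+\eta/n(s))$. As $\eta/n(s)\leq\lambda$, (i) follows from \eqref{A:delta}.

\step{3} We prove (ii). Suppose that (a) fails. Then every subinterval of $[S,\rho_1S]$ of length $s_0$ contains a point with $n>n_0:=\lambda S^{-3/2}$. Take $s\in[S,\rho_1S/q]$. Let $s_*$ be whichever of $s$ and $qs$ has the smaller value of $n$, and let $n_*=n(s_*)$. We claim that $\delta(s_*)\leq C\lambda$.

This is clear if $n_*\leq\lambda$. Otherwise $\lambda<n_*\leq MS^{-4}$, and hence $n_0^2=\lambda^2S^{-3}\geq\lambda^3S/M\geq2\eta$. So all points with $n>n_0$ are active, including $s$ and $qs$. Join $s$ to $qs$ through such points in at most $CS$ steps of length at most $2s_0$. By \eqref{A:link},
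\[
|e(s)-e(qs)|\leq CS(\eta/n_0^2+\lambda)\leq CS^4\lambda .
\]
Since $(k+1)s-k(qs)=0$ and $T\geq m$, \eqref{A:add} gives $|e(s)^{k+1}\overline{e(qs)}^{\,k}-1|\leq C\eta/n_*^m$. The two bounds imply $|e(s_*)-1|\leq C\eta/n_*^m+CS^4\lambda$. Then, by \eqref{A:delta},
\[
\delta(s_*)\leq C\eta/n_*^{m-1}+Cn_*S^4\lambda+6\eta/n_*\leq C\lambda,
\]
as claimed. Thus the set $E=\{s\in[S,\rho_1S]:\delta(s)\leq C\lambda\}$ satisfies $E\cup(E/q)\supset[S,\rho_1S/q]$. Its measure is therefore at least $(\rho_1/q-1)S/2$, which is (b).
\end{proof}

We now localize in the space of coefficients. Write its points as $\theta=[\theta_1,\theta_2']'\in\R\times\R^d$. The values of $\beta$ lie on the curve $\Gamma=\{\gamma(z):z\in\R\}$, where $\gamma(z)=[z,g(z)']'$, and those of $\tilde\beta$ lie on $\tilde\Gamma$. For a function $\Psi$ of $\theta$, let
\[
\nu(\Psi)=\int_0^1[\Psi(\tilde\beta(u))-\Psi(\beta(u))]du .
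\]
Fix a real Schwartz function $K(y)=\int\check K(v)e^{\im v'y}dv$ on $\R^d$ with $\int K=1$. We take the support of $\check K$ so small that $x+tv\in\cX_1$ for all $x\in\cX_0$, $0\leq t\leq A^3$ and $v$ in that support. Given a frequency $\omega>0$ and a center $b_0\in\R^d$, define, for $\zeta\in\R^{1+d}$,
\[
J_Q(\zeta)=\nu\big(Q(\theta)K(\omega(\theta_2-b_0))e^{\im\zeta'\theta}\big),\qquad\br\theta=1+\omega\|\theta_2-b_0\|,
\]
and the convex sets
\[
\cK_j=\{(s,sx):x\in\cX_0,\ A^{-j}\omega\leq s\leq A^j\omega\},\qquad j=1,2,3 .
\]
Let $z_0$ minimize $\|g(z)-b_0\|$, and let $\tilde z_0$ minimize $\|\tilde g(z)-b_0\|$. Since $|z-z_0|\leq M\|g(z)-g(z_0)\|\leq2M\|g(z)-b_0\|$, we have
\begin{equation}\label{A:chord}
1+\omega|\theta_1-z_0|\leq C\br\theta\ \text{ on }\Gamma,\qquad1+\omega|\theta_1-\tilde z_0|\leq C\br\theta\ \text{ on }\tilde\Gamma .
\end{equation}
We say that $Q$ has \emph{size} $B$, with exponent $j$, if $|Q(\theta)|\leq B\br\theta^j$ on $\Gamma\cup\tilde\Gamma$ and
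\[
|Q(\tilde\theta)-Q(\theta)|\leq B\br\theta^j\,\omega\|\tilde\theta-\theta\|\quad\text{for }\theta\in\Gamma,\ \tilde\theta\in\tilde\Gamma\text{ with }\omega\|\tilde\theta-\theta\|\leq1 .
\]
Only exponents $j\leq5(d+1)$ will occur. The constants below do not depend on $\omega$ or $b_0$.

\begin{lemma}\label{lem:window}
(i) If $Q$ has size $B$, then $|J_Q|\leq CB\Delta$ on $\cK_3$.\\
(ii) If $Q$ is $1$ or a coordinate of $\omega(\theta_2-b_0)$, then $|J_Q(s,sx)|\leq C\delta(s)$ for $(s,sx)\in\cK_3$.
\end{lemma}
\begin{proof}
(i) Let $I$ be an interval of length $1/\omega$, and let $w=[1,x']'$ with $x\in\cX_0$. If $a(u)\in I$, then $w'\beta(u)$ lies in a fixed interval of length $C/\omega$. Let $I^+$ be that interval enlarged by $1/\omega$ on both sides. For such $u$,
\[
\min\{1/\omega,|w'\tilde\beta(u)-w'\beta(u)|\}\leq\int_{I^+}\big|\mathbf 1\{w'\tilde\beta(u)\leq y\}-\mathbf 1\{w'\beta(u)\leq y\}\big|dy .
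\]
Both $w'\beta$ and $w'\tilde\beta$ are nondecreasing in $u$, so the integrand integrates over $u\in(0,1)$ to $|\tilde F_x(y)-F_x(y)|\leq\Delta$. Using $d+1$ affinely independent points $x\in\cX_0$, we obtain
\[
\int_{\{u:a(u)\in I\}}\min\{1,\omega\|\tilde\beta(u)-\beta(u)\|\}du\leq C\Delta .
\]
The same holds with $\tilde a$ in place of $a$. Summing over a partition of $\R$ into such intervals and using \eqref{A:chord} gives
\begin{equation}\label{A:transport}
\int_0^1\min\{1,\omega\|\tilde\beta(u)-\beta(u)\|\}\big(\br{\beta(u)}^{-2}+\br{\tilde\beta(u)}^{-2}\big)du\leq C\Delta .
\end{equation}
Let $\Psi(\theta)=K(\omega(\theta_2-b_0))e^{\im\zeta'\theta}$. Since $\|\zeta\|\leq C\omega$, we have $|\Psi|+\|\nabla\Psi\|/\omega\leq C\br\theta^{-j-2}$. Hence, for $\theta\in\Gamma$ and $\tilde\theta\in\tilde\Gamma$,
\[
|(Q\Psi)(\tilde\theta)-(Q\Psi)(\theta)|\leq CB\min\{1,\omega\|\tilde\theta-\theta\|\}\big(\br\theta^{-2}+\br{\tilde\theta}^{-2}\big).
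\]
Indeed, when $\omega\|\tilde\theta-\theta\|>1$ we bound the two terms separately. Otherwise we use the product rule for differences, noting that $\br\cdot$ stays within a factor of two of $\br\theta$ on the segment from $\theta$ to $\tilde\theta$. Now (i) follows from \eqref{A:transport}.

(ii) We can write $Q(\theta)K(\omega(\theta_2-b_0))=\int\check K_Q(v)e^{\im\omega v'(\theta_2-b_0)}dv$, where $\check K_Q$ is $\check K$ or a multiple of one of its partial derivatives. Thus
\[
J_Q(s,sx)=\int\check K_Q(v)e^{-\im\omega v'b_0}\big[\tilde\phi_{x+\omega v/s}(s)-\phi_{x+\omega v/s}(s)\big]dv .
\]
Change the variable to $x+\omega v/s\in\cX_1$ and apply \eqref{A:test}, using $A^{-3}\leq s/\omega\leq A^3$.
\end{proof}

\begin{lemma}\label{lem:prop}
Suppose that $\Delta\geq\lambda$ and $\omega\geq2MA^3$, and let $\epsilon_\omega=\omega^{-1/2}+(\lambda/\Delta)^{1/2}$. Then $|J_1|\leq C\epsilon_\omega^{1/2}\Delta$ on $\cK_1$.
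\end{lemma}
\begin{proof}
Put
\[
R=\omega\big(|z_0-\tilde z_0|+\|g(z_0)-b_0\|+\|\tilde g(\tilde z_0)-b_0\|\big).
\]
In this proof, $L$ and $\tilde L$ denote affine functions of the form
\[
L(\theta)=\omega v'(\theta-\gamma(z_0)),\qquad\tilde L(\theta)=\omega\tilde v'(\theta-\tilde\gamma(\tilde z_0)),
\]
where $v\perp\dot\gamma(z_0)$, $\tilde v\perp\dot{\tilde\gamma}(\tilde z_0)$ and $\|v\|,\|\tilde v\|\leq C$. They vanish on the tangent lines of $\Gamma$ and $\tilde\Gamma$, respectively.

\step{1} By Taylor's formula and \eqref{A:chord}, on $\Gamma$ we have $|L|\leq C\br\theta^2/\omega$ and $|\tilde L|\leq C(1+R)\br\theta$. On $\tilde\Gamma$ the same holds with $L$ and $\tilde L$ interchanged. Moreover,
\[
(L\tilde L)(\tilde\theta)-(L\tilde L)(\theta)=[L(\tilde\theta)-L(\theta)]\tilde L(\tilde\theta)+L(\theta)[\tilde L(\tilde\theta)-\tilde L(\theta)] .
\]
It follows that $L\tilde L$ has size $C(1+R)/\omega$. Similarly, $\omega^2(\theta_1-\tilde z_0)^2$ has size $C(1+R)^2$, and each coordinate of $\omega(\theta_2-b_0)$ has size $C$. By Lemma \ref{lem:window}(i), on $\cK_3$ and for $\|\mu\|\leq C$,
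\begin{equation}\label{A:sizes}
|J_{L\tilde L}|\leq\frac{C(1+R)\Delta}{\omega},\qquad|J_{(\theta_1-\tilde z_0)^2}|\leq\frac{C(1+R)^2\Delta}{\omega^2},\qquad|J_{\omega\mu'(\theta_2-b_0)}|\leq C\Delta .
\end{equation}

\step{2} We show that every interval $[S,\rho_1S]\subset[A^{-3}\omega,A^3\omega]$ contains a point $s$ such that, for all $x\in\cX_0$ and all $L,\tilde L$,
\begin{equation}\label{A:good}
|J_1(s,sx)|\leq C\epsilon_\omega\Delta,\qquad|J_L(s,sx)|+|J_{\tilde L}(s,sx)|\leq C(1+R)\epsilon_\omega\Delta .
\end{equation}
We use Lemma \ref{lem:phase}(ii) to select two points $s$ and $s+h$ of the interval. In case (a), take $h=s_0/(1+R)$, with $\delta\leq C\lambda\omega^{-3/2}$ at both points. In case (b), let $h_0=S(\lambda/\Delta)^{1/2}/(1+R)\leq S$, and cover $[S,\rho_1S]$ by at most $\rho_1S/h_0$ intervals of length $h_0$. One of them meets the set in (b) in measure at least $ch_0$. So we can take $ch_0/2\leq h\leq h_0$, with $\delta\leq C\lambda$ at both points.

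For $r\in[s,s+h]$, the point $(r,sx)$ lies in $\cK_3$, because $(s/r)x\in\cX_0$. Let $f(r)=e^{-\im r\tilde z_0}J_1(r,sx)$. Then $|\dot f(r)|=|J_{\theta_1-\tilde z_0}(r,sx)|$ and $|\ddot f(r)|=|J_{(\theta_1-\tilde z_0)^2}(r,sx)|$. Taylor's formula, Lemma \ref{lem:window}(ii) and \eqref{A:sizes} give
\[
|J_{\omega(\theta_1-\tilde z_0)}(s,sx)|\leq\frac{C\omega[\delta(s)+\delta(s+h)]}{h}+\frac{C(1+R)^2\Delta h}{\omega} .
\]
The right-hand side is at most $C(1+R)\omega^{-1/2}\Delta$ in case (a), and at most $C(1+R)(\lambda\Delta)^{1/2}$ in case (b). In both cases it is at most $C(1+R)\epsilon_\omega\Delta$, and also $\delta(s)\leq C\lambda\leq C\epsilon_\omega\Delta$. Each of $L$ and $\tilde L$ is a combination, with bounded coefficients, of $\omega(\theta_1-\tilde z_0)$, the coordinates of $\omega(\theta_2-b_0)$, and the constant $R$. So \eqref{A:good} follows from Lemma \ref{lem:window}(ii).

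\step{3} Let $\zeta=(s_1,s_1x_1)\in\cK_j$ with $j\leq2$. Let $\sigma_+$ be the maximum of $\sigma(\cdot,z_0)$ on $\cX_0$, and put $S=s_1\sigma(x_1,z_0)/\sigma_+$. By \eqref{A:ratio} and the intermediate value theorem, for every $s\in[S,\rho_1S]$ there is $x\in\cX_0$ with
\[
s\,\sigma(x,z_0)=s_1\sigma(x_1,z_0).
\]
In particular $s_1/A\leq s\leq As_1$. Choose the $s$ provided by Step 2, and let $\zeta^*=(s,sx)\in\cK_{j+1}$. The last display says that $v=(\zeta^*-\zeta)/\omega$ is orthogonal to $\dot\gamma(z_0)$. For the corresponding $L$ and any polynomial $Q$,
\[
\frac{d}{dt}\Big[e^{-\im t\omega v'\gamma(z_0)}J_Q(\zeta+t\omega v)\Big]=\im e^{-\im t\omega v'\gamma(z_0)}J_{QL}(\zeta+t\omega v).
\]
Since $\cK_{j+1}$ is convex, integrating over $t\in[0,1]$ gives
\begin{equation}\label{A:move}
|J_Q(\zeta)|\leq|J_Q(\zeta^*)|+\sup_{\cK_{j+1}}|J_{QL}| .
\end{equation}
Apply \eqref{A:move} with $j=2$ and $Q=\tilde L$, and then again with the roles of the two curves interchanged. By \eqref{A:sizes} and \eqref{A:good}, for all $L$ and $\tilde L$,
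\begin{equation}\label{A:first}
|J_L|+|J_{\tilde L}|\leq C(1+R)\epsilon_\omega\Delta\quad\text{on }\cK_2 .
\end{equation}
Now apply \eqref{A:move} with $j=1$ and $Q=1$. By \eqref{A:good} and \eqref{A:first}, $|J_1|\leq C(1+R)\epsilon_\omega\Delta$ on $\cK_1$. As $\epsilon_\omega\leq2$, this proves the lemma when $R\leq\epsilon_\omega^{-1/2}$.

\step{4} Suppose that $R>\epsilon_\omega^{-1/2}$. The definition of $z_0$ implies $\dot g(z_0)'(b_0-g(z_0))=0$. Let $\mu_1=\dot g(z_0)/\|\dot g(z_0)\|^2$, which has norm at most $M$. Let $\mu_2$ be the unit vector in the direction of $b_0-g(z_0)$, or zero if $b_0=g(z_0)$. The vectors $[1,-\mu_1']'$ and $[0,\mu_2']'$ are orthogonal to $\dot\gamma(z_0)$, and the corresponding functions are
\[
L_1=\omega(\theta_1-z_0)-\omega\mu_1'(\theta_2-b_0),\qquad L_2=\omega\|b_0-g(z_0)\|+\omega\mu_2'(\theta_2-b_0).
\]
Define $\tilde L_1$ and $\tilde L_2$ in the same way. With the appropriate sign,
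\[
\pm(L_1-\tilde L_1)+L_2+\tilde L_2=R+\omega\mu'(\theta_2-b_0),\qquad\|\mu\|\leq C .
\]
By \eqref{A:sizes} and \eqref{A:first}, $R|J_1|\leq C(1+R)\epsilon_\omega\Delta+C\Delta$ on $\cK_1$. Dividing by $R$ completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:stab}:}
\begin{proof}
We first show that $\Delta\leq C\lambda\log^5(1/\lambda)$. We may assume that $\Delta\geq\lambda$.

\step{1} Let $\varrho\geq0$ be smooth, even and supported in $1/2\leq|s|\leq2$, with $\sum_{l\in\mathbb Z}\varrho(s/2^l)=1$ for $s\neq0$. Fix $x\in\cX_0$ and $y\in\R$. Since $|\tilde\phi_x(s)-\phi_x(s)|\leq C\min\{|s|,s^{-4}\}$, Fourier inversion gives
\begin{equation}\label{A:LP}
\tilde F_x(y)-F_x(y)=\sum_{\omega\in2^{\mathbb Z}}D_\omega,\qquad D_\omega=\frac1{2\pi}\int\varrho(s/\omega)e^{-\im sy}\,\frac{\tilde\phi_x(s)-\phi_x(s)}{-\im s}\,ds,
\end{equation}
where $|D_\omega|\leq C\min\{\omega,\omega^{-4}\}$. Let $B_\omega$ be the supremum of $|J_1|$ over $\cK_1$ and over all centers $b_0$. We claim that
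\begin{equation}\label{A:rec}
|D_\omega|\leq CB_\omega^{4/5}\Delta^{1/5}.
\end{equation}
We have $D_\omega=\nu(Q)$ for $Q(\theta)=G(\omega(w'\theta-y))$, where $w=[1,x']'$ and $G(v)=(2\pi)^{-1}\int\varrho(s)e^{\im sv}(-\im s)^{-1}ds$ is a Schwartz function. Since $\int K=1$,
\[
D_\omega=\omega^d\int\Pi(b_0)db_0,\qquad\Pi(b_0)=\nu\big(Q(\theta)K(\omega(\theta_2-b_0))\big)=\frac1{2\pi}\int\varrho(s/\omega)e^{-\im sy}\,\frac{J_1(s,sx)}{-\im s}\,ds .
\]
As $J_1(-\zeta)=\overline{J_1(\zeta)}$, the last expression shows that $|\Pi(b_0)|\leq CB_\omega$.

For a second bound, let $z_y$ and $\tilde z_y$ solve $w'\gamma(z_y)=w'\tilde\gamma(\tilde z_y)=y$, and put
\[
r(b_0)=1+\omega\min\{\|b_0-g(z_y)\|,\|b_0-\tilde g(\tilde z_y)\|\}.
\]
On $\Gamma$ we have $\|\theta_2-g(z_y)\|\leq M^2|w'\theta-y|$, and similarly on $\tilde\Gamma$. Hence $r(b_0)\leq C\br\theta(1+\omega|w'\theta-y|)$ on both curves. By the rapid decay of $G$ and $\dot G$, the function $Q$ has size $Cr(b_0)^{-5(d+1)}$, with exponent $5(d+1)$. The proof of Lemma \ref{lem:window}(i) uses only $\|\zeta\|\leq C\omega$, so it applies at $\zeta=0$ and gives $|\Pi(b_0)|\leq C\Delta r(b_0)^{-5(d+1)}$. Combining the two bounds,
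\[
|\Pi(b_0)|\leq CB_\omega^{4/5}\Delta^{1/5}r(b_0)^{-(d+1)},
\]
and integration over $b_0$ proves \eqref{A:rec}.

\step{2} Let $\bar\omega\geq2MA^3$. For $\omega\leq\bar\omega$, Lemmas \ref{lem:phase}(i) and \ref{lem:window}(ii) give $B_\omega\leq C(\bar\omega)\lambda$. For $\omega>\bar\omega$, Lemma \ref{lem:prop} gives $B_\omega\leq C\epsilon_\omega^{1/2}\Delta$. By \eqref{A:rec},
\[
|D_\omega|\leq C(\bar\omega)(\lambda/\Delta)^{1/5}\Delta+C\omega^{-1/5}\Delta\,\mathbf 1\{\omega>\bar\omega\},
\]
where the second constant does not depend on $\bar\omega$. We use this for the $O(\log(1/\lambda))$ terms of \eqref{A:LP} with $\lambda\leq\omega\leq1/\lambda$. The other terms add up to at most $C\lambda$. Taking the supremum over $x$ and $y$,
\[
\Delta\leq C\lambda+C(\bar\omega)\log(1/\lambda)(\lambda/\Delta)^{1/5}\Delta+C\bar\omega^{-1/5}\Delta .
\]
Fix $\bar\omega$ so that the last term is at most $\Delta/2$. Then $1\leq C\log(1/\lambda)(\lambda/\Delta)^{1/5}$, that is, $\Delta\leq C\lambda\log^5(1/\lambda)$.

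\step{3} For small $\eta$ we now have $\Delta<\tau_0/2$. For $x\in\cX_0$, the functions $w'\beta$ and $w'\tilde\beta$ are the quantile functions of $F_x$ and $\tilde F_x$. Thus $w'\beta(\tau-\Delta)\leq w'\tilde\beta(\tau)\leq w'\beta(\tau+\Delta)$ for $\tau\in\cT$. Assumptions 2(i) and 2(ii) give $|w'\tilde\beta(\tau)-w'\beta(\tau)|\leq C\Delta$. Using $d+1$ affinely independent points $x$ completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:upper}:}
\begin{proof}
(i) For $(s,\xi)\in\mathcal G_N$, the variable $s'Y_i$ does not involve $\alpha_i$. Given the regressors, the summands in $\mathbb S_N(\beta)$ are therefore independent with mean zero, and their real and imaginary parts lie in intervals of length two. Hoeffding's inequality gives
\[
P[\mathbb S_N(\beta)>c_N]\leq4|\mathcal G_N|\exp(-Nc_N^2/4)=1/N .
\]

(ii) We may assume that $N$ is large. Since $X_i$ is bounded, Hoeffding's inequality on a grid of mesh $1/N$ shows that, with probability at least $1-1/N$,
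\begin{equation}\label{A:ecf}
\sup_{\|\xi\|_\infty\leq2N^2}\Big|\frac1N\sum_{i=1}^Ne^{\im\xi'X_i}-\Ex e^{\im\xi'X_i}\Big|\leq Cc_N .
\end{equation}
Suppose that \eqref{A:ecf} holds and that $\mathbb S_N(\beta)\leq c_N$. For any $\tilde\beta\in\cB(\rho)$, let $\hat\Lambda_{\tilde\beta}$ be $\Lambda_{\tilde\beta}$ with the expectation over $X_i$ replaced by the sample average. We have
\[
e^{\im\xi'x}\prod_t\tilde\phi_{x_t}(s_t)=\int_{(0,1)^T}\exp\Big(\im\sum_ts_t\tilde a(u_t)\Big)\exp\Big(\im\sum_t[\xi_t+s_t\tilde b(u_t)]'x_t\Big)du .
\]
Outside a set of $u$ of measure $C/N^2$, all $\|\tilde b(u_t)\|$ are at most $N$. For $(s,\xi)\in\mathcal G_N$, the frequencies $\xi_t+s_t\tilde b(u_t)$ then lie in the range covered by \eqref{A:ecf}. Hence $|\hat\Lambda_{\tilde\beta}-\Lambda_{\tilde\beta}|\leq Cc_N$ on $\mathcal G_N$, simultaneously for all $\tilde\beta\in\cB(\rho)$.

Every $\tilde\beta\in\mathcal C_N\cup\{\hat\beta\}$ has $\mathbb S_N(\tilde\beta)\leq2c_N$. It follows that $|\hat\Lambda_{\tilde\beta}-\hat\Lambda_\beta|\leq3c_N$, and so $|\Lambda_{\tilde\beta}-\Lambda_\beta|\leq Cc_N$, on $\mathcal G_N$. Both $\Lambda_\beta$ and $\Lambda_{\tilde\beta}$ are $C$-Lipschitz, being restrictions of characteristic functions of vectors with bounded first moments. The bound therefore extends to all $(s,\xi)$ with $\sum_ts_t=0$, $\|s\|_\infty\leq N^{1/2}$ and $\|\xi\|_\infty\leq N^{3/2}$. Theorem \ref{thm:stab} with $\eta=Cc_N\geq N^{-1/2}$ gives the result.
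\end{proof}

For the lower bounds, we keep $g$ fixed and replace a density $p$ of $Z_{it}$ by the densities $p_\pm=p(1\pm\epsilon h)$. Here $\epsilon\to0$ and $h$ may depend on $N$, with $|h|\leq C$ and $\int hp=\int zhp=0$. Let $\beta^\pm$ be the resulting coefficient functions. Let $P_0$ and $P_\pm$ be the distributions of $(Y_i,X_i)$ under $p$ and $p_\pm$, given Assumptions 1 and 3. For $I\subset\{1,\ldots,T\}$, define
\[
\ell_I=\Ex_0\Big[\prod_{t\in I}h(Z_{it})\,\Big|\,Y_i,X_i\Big].
\]

\begin{lemma}\label{lem:two}
(i) Let $\underline m$ be an odd integer. Suppose that $\Ex_0|\ell_I|\leq N^{-2}$ whenever $|I|$ is odd and less than $\underline m$. If $T\geq\underline m$, suppose also that $\epsilon\leq c_0N^{-1/(2\underline m)}$ for a sufficiently small constant $c_0$. Then, for large $N$ and every estimator $\hat b$,
\[
\max_\pm P_{\beta^\pm}\big[\|\hat b-b^\pm(\tau)\|\geq\|b^+(\tau)-b^-(\tau)\|/2\big]\geq1/3 .
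\]
(ii) Let $\sigma_t\in[\sigma_-,\sigma_+]\subset(0,\infty)$ with $\sigma_+/\sigma_-=\rho^*>1$, and let $|I|=2j+1<(\rho^*+1)/(\rho^*-1)$. Then for all signs $\iota_t\in\{-1,1\}$,
\[
\Big|\sum_{t\in I}\iota_t/\sigma_t\Big|\geq(j+1-j\rho^*)/\sigma_+>0 .
\]
\end{lemma}
\begin{proof}
(i) The likelihood ratios are
\[
\frac{dP_\pm}{dP_0}=\Ex_0\Big[\prod_t(1\pm\epsilon h(Z_{it}))\,\Big|\,Y_i,X_i\Big]=\sum_I(\pm\epsilon)^{|I|}\ell_I ,
\]
and they are at least $2^{-T}$ for large $N$. The terms with $|I|$ even cancel in their difference, and $|\ell_I|\leq C$. Hence the chi-square divergence satisfies
\[
\chi^2(P_+,P_-)\leq C\sum_{|I|\text{ odd}}\epsilon^{2|I|}\Ex_0|\ell_I|\leq CN^{-2}+C\epsilon^{2\underline m}\mathbf 1\{T\geq\underline m\}\leq\frac1{4N} .
\]
The total variation distance between the distributions of the two samples is thus at most $\frac12(e^{1/4}-1)^{1/2}<1/3$. The two events $\{\|\hat b-b^\pm(\tau)\|<\|b^+(\tau)-b^-(\tau)\|/2\}$ are disjoint, so their probabilities under $\beta^+$ and $\beta^-$, respectively, sum to at most $4/3$. This proves (i).

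(ii) At least $j+1$ of the signs agree, so the modulus of the sum is at least $(j+1)/\sigma_+-j/\sigma_-$. The condition on $|I|$ is equivalent to $j\rho^*<j+1$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:lower}:}
\begin{proof}
Since $0$ is an interior point of $\cX$, there is $g_0\neq0$ such that $\sigma(x)=1+x'g_0$ is positive on $\cX$ and $\max\sigma/\min\sigma=\rho$. Take $g(z)=g_0z$, and let $p$ be the standard normal density, with $\tau$-quantile $z_\tau$. For a large constant $C_1$ and large $N$, choose $\omega\in[C_1\sqrt{\log N},2C_1\sqrt{\log N}]$ with $|\cos(\omega z_\tau)|=1$. Put
\[
h(z)=\sin(\omega z)-\omega e^{(1-\omega^2)/2}\sin z,\qquad
\epsilon=\begin{cases}c_0N^{-1/(2\underline m)},&\text{if }T\geq\underline m,\\ \omega^{-4},&\text{if }T<\underline m.\end{cases}
\]
Then $\int hp=0$ by symmetry, and $\int zhp=0$ because $\int z\sin(\omega z)p(z)dz=\omega e^{-\omega^2/2}$. For large $N$ we have $p/2\leq p_\pm\leq3p/2$, and the fourth derivative of $p_\pm$ has $L^1$ norm at most an absolute constant, since $\epsilon\omega^4\leq1$. Therefore $\beta^\pm\in\cB(\rho)$ if $M$ is large enough.

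Under $P_0$, we have $Z_{it}=(Y_{it}-\alpha_i)/\sigma_t$ with $\sigma_t=\sigma(X_{it})$. Given $(Y_i,X_i)$, the effect $\alpha_i$ is normal with variance $v=(1+\sum_t\sigma_t^{-2})^{-1}\geq c$. Thus, for any signs $\iota_t$,
\[
\Big|\Ex_0\Big[\exp\Big(\im\omega\sum_{t\in I}\iota_tZ_{it}\Big)\,\Big|\,Y_i,X_i\Big]\Big|=\exp\Big(-\frac{v\omega^2}{2}\Big(\sum_{t\in I}\frac{\iota_t}{\sigma_t}\Big)^2\Big).
\]
Let $|I|$ be odd and less than $\underline m$. Expanding the sines and using Lemma \ref{lem:two}(ii), we get $|\ell_I|\leq Ce^{-c\omega^2}$. This is at most $N^{-2}$ if $C_1$ is large, so Lemma \ref{lem:two}(i) applies.

Finally, two integrations by parts give
\[
\int_{-\infty}^{z_\tau}hp=-p(z_\tau)\cos(\omega z_\tau)/\omega+O(\omega^{-2}).
\]
The two distribution functions at $z_\tau$ therefore lie on opposite sides of $\tau$, at a distance of at least $c\epsilon/\omega$. Since $p_\pm\leq1$, we obtain $\|b^+(\tau)-b^-(\tau)\|=\|g_0\|\,|a^+(\tau)-a^-(\tau)|\geq c\epsilon/\omega\geq c\,r_N$.
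\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:local}:}
\begin{proof}
Here the constants may also depend on $\beta_0$, $\tau$ and $\kappa$. Let $p$ be the density of $a_0(U_{it})$, and let $z_\tau=a_0(\tau)$. Take a smooth function $\psi$ that equals one near $z_\tau$ and is supported in a short interval $\mathcal Z\subset(a_0(\tau_0/2),a_0(1-\tau_0/2))$. Let $\rho^*$ be the ratio of the maximum to the minimum of $\sigma$ on $\cX\times\mathcal Z$. By continuity, we can take $\mathcal Z$ so short that every odd integer below $\underline m$ is less than $(\rho^*+1)/(\rho^*-1)$. Let $\omega=N^{\kappa_1}$ with $0<\kappa_1<\min\{\kappa/6,1/(8\underline m)\}$, and put
\[
H(z)=\omega^{-2}\psi(z)\sin(\omega(z-z_\tau)),\qquad h=\ddot H/p,\qquad
\epsilon=\begin{cases}c_0N^{-1/(2\underline m)},&\text{if }T\geq\underline m,\\ \omega^{-5},&\text{if }T<\underline m.\end{cases}
\]
Then $|h|\leq C$ and $\int hp=\int zhp=0$. The perturbation changes $\phi_x(s)$ by at most $C\epsilon\omega^4s^{-4}$, where $\epsilon\omega^4\to0$. It changes the distribution function of $Z_{it}$ by $\pm\epsilon\dot H$, which vanishes outside $\mathcal Z$. Also $p/2\leq p_\pm\leq3p/2$ for large $N$. Hence $\beta^\pm\in\cB(\rho)$ for large $N$, and $\beta^\pm\to\beta_0$ uniformly. Since $\dot H(z_\tau)=1/\omega$ and $p_\pm$ is bounded, Assumption 2(i) gives $\|b^+(\tau)-b^-(\tau)\|\geq c\epsilon/\omega\geq2r_N$ for large $N$.

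It remains to check the condition on $\ell_I$ in Lemma \ref{lem:two}(i). Fix $X_i=x$. Let $z_t(\cdot)$ be the inverse of $z\mapsto z+x_t'g(z)$, and let $\varphi$ be the standard normal density. Then
\[
\Ex_0\big[|\ell_I|\,\big|\,X_i=x\big]=\int_{\R^T}\bigg|\int\varphi(\alpha)\prod_{t\in I}\ddot H(z_t(y_t-\alpha))\prod_{t\notin I}p(z_t(y_t-\alpha))\prod_{t=1}^T\dot z_t(y_t-\alpha)\,d\alpha\bigg|\,dy .
\]
The function $\ddot H$ is a sum of the two exponentials $e^{\pm\im\omega z}$, each multiplied by a function supported in $\mathcal Z$ whose derivatives are bounded uniformly in $\omega$. So the inner integral is a sum, over signs $\iota_t$, of terms
\[
\int e^{\im\omega\Phi(y,\alpha)}B(y,\alpha)d\alpha,\qquad\Phi(y,\alpha)=\sum_{t\in I}\iota_tz_t(y_t-\alpha).
\]
Here $B$ has compact support in $\alpha$, and $\iint|\partial_\alpha^lB|\,d\alpha\,dy\leq C_l$ for every $l$, uniformly in $x$ and $\omega$. All derivatives of $\Phi$ in $\alpha$ are bounded. If $|I|$ is odd and less than $\underline m$, Lemma \ref{lem:two}(ii) shows that
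\[
|\partial_\alpha\Phi|=\Big|\sum_{t\in I}\frac{\iota_t}{\sigma(x_t,z_t(y_t-\alpha))}\Big|\geq c
\]
on the support of $B$. Integrating by parts $l$ times in $\alpha$ gives $\Ex_0|\ell_I|\leq C_l\omega^{-l}$. For $l>2/\kappa_1$ and large $N$ this is at most $N^{-2}$, and Lemma \ref{lem:two}(i) completes the proof.
\end{proof}

\end{document}
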